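\documentclass[a4paper]{amsart}
\usepackage[a4paper, total={6.3in, 9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\MP}{\mathrm{MP}}
\newcommand{\PP}{\ensuremath{\mathrm{P}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Trigraph Homomorphisms and Matrix Partitions]
{Trigraph Homomorphisms and Matrix Partitions: Equivalence by Pigeonhole}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a \emph{trigraph}, pairs of vertices carry one of the labels $0$, $1$, $\star$, and a
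homomorphism must either keep a label or turn it into $\star$. A \emph{Matrix Partition
Problem} asks whether a given graph maps to a fixed trigraph. Barsukov and Kant\'e extended
these problems to relational structures, and used Hadamard matrices to show that allowing
$\star$ in the input gives a $\PP$-time equivalent class of problems. We give a shorter
proof, in which the Hadamard matrix is replaced by the identity matrix and the only tool is
the pigeonhole principle. The reduction has quadratic rather than linear blow-up, and it
keeps the target unchanged provided that no unary relation of the target takes the value
$\star$. Unless $\PP=\NP$, this proviso cannot simply be dropped. We treat the remaining
targets, which the earlier argument does not cover, by modifying them. The equivalence of
the two classes thus holds over every finite signature, with the convention that problems
accepting all inputs are equivalent to the other problems in $\PP$.
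\end{abstract}

\maketitle

\section{Introduction}

If $\PP\neq\NP$, then some problems of $\NP$ are neither tractable nor
$\NP$-complete~\cite{Lad75}. A class that contains no such problem is said to have a
\emph{dichotomy}. The best known example is the class of finite Constraint Satisfaction
Problems, whose dichotomy was conjectured by Feder and Vardi~\cite{FV98} and established by
Bulatov~\cite{Bul17} and Zhuk~\cite{Zhu20}. The same question has been asked for the
\emph{Matrix Partition Problems} of Feder, Hell, Klein and Motwani~\cite{FHKM03}, which
constrain the non-edges of the input as well as its edges. We refer to~\cite{Hel14} for a
survey and to~\cite{BG26} for recent progress.

The target $\bH$ of a Matrix Partition Problem labels its tuples by $0$, $1$ or $\star$,
while the input uses only $0$ and $1$. Over a signature $\sigma$, this problem is denoted by
$\MP^\sigma(\bH)$. If the input may use $\star$ too, then we obtain the problem
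$\MP^\sigma_\star(\bH)$. Hell and Ne\v{s}et\v{r}il~\cite{HN07} showed by a probabilistic
argument that an input trigraph can be replaced by a graph. Barsukov and
Kant\'e~\cite{BK} gave a deterministic reduction, and stated the following result as their
Theorem~4.1: for every finite $\sigma$, the classes $\MP^\sigma$ and $\MP^\sigma_\star$ are
$\PP$-time equivalent. In particular, either both have a dichotomy or neither does. This is
the theorem that we reprove.

The reduction of~\cite{BK} replaces each element of the input by many copies, and each
$\star$ by a pattern of $0$s and $1$s between the copies. Given a homomorphism from the new
structure, one selects, separately for each element, a large set of copies with a common
image. Nothing is known about the relative position of these sets, so the pattern must have
no large constant submatrix. This is why the proof needs a construction of Hadamard matrices
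and a bound on their constant submatrices~\cite[Lemmas~4.3 and~4.4]{BK}.

We keep the replacement of elements by copies, but select \emph{the same copy for all
elements}. The pattern then needs no such property, and the identity matrix suffices. The
selection rests on a folklore form of the pigeonhole principle: in a list of more than $n$
subsets of an $n$-element set, some member is covered by its predecessors. The resulting
argument, Lemma~\ref{lem:layers}, takes two paragraphs and uses no auxiliary result. Its
cost is that an input $\bG$ is turned into a structure with $O(|H||G|^2)$ elements, against
$O(|H|^2|G|)$ in~\cite{BK}.

A pattern is indexed by two coordinates of a tuple. Hence the construction of~\cite{BK},
like ours, is undefined on a unary tuple labelled $\star$. This is a real obstacle: when
$\sigma$ has a unary symbol, $\MP^\sigma(\bH)$ can be trivial while $\MP^\sigma_\star(\bH)$
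is $\NP$-complete (Example~\ref{ex:unary}). We show that the two \emph{classes} are
equivalent nevertheless, by changing the target. This additional step is not needed for
trigraphs, nor for any signature without unary symbols.

\medskip
{\bf Outline.} Section~\ref{sec:prelim} fixes the definitions and the notion of reduction.
Section~\ref{sec:equiv} states the theorem and proves it for targets without a unary
$\star$; this replaces the whole argument of~\cite[Section~4]{BK}. Section~\ref{sec:unary}
deals with the other targets.

\section{Preliminaries}\label{sec:prelim}

We use the notation of~\cite{BK}. Put $[n]:=\{1,\ldots,n\}$. Mappings act on tuples
coordinatewise. The set of labels $\{0,1,\star\}$ is partially ordered by $0\preceq\star$
and $1\preceq\star$, the labels $0$ and $1$ being incomparable. Throughout, $\sigma$ is a
fixed finite set of relation symbols, each with an arity.

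\begin{definition}[Structures and homomorphisms]
A \emph{$\star$-structure} $\bG$ consists of a finite set $G$ and a mapping
$R^\bG\colon G^k\to\{0,1,\star\}$ for each $k$-ary $R\in\sigma$. It is a
\emph{$01$-structure} if none of these mappings takes the value $\star$. It has \emph{no
unary $\star$} if this holds for the unary symbols. A \emph{homomorphism}
$h\colon\bG\to\bH$ is a mapping $G\to H$ such that
$R^\bG(\bg)\preceq R^\bH(h(\bg))$ for all $R\in\sigma$ and all tuples $\bg$ of the
arity of $R$. We write $\bG\to\bH$ if there is one.
\end{definition}

\begin{definition}[Matrix Partition Problems]
Let $\bH$ be a $\star$-structure. The problem $\MP^\sigma_\star(\bH)$ is to decide whether
a given $\star$-structure maps homomorphically to $\bH$, and $\MP^\sigma(\bH)$ is its
restriction to $01$-structures. As $\bH$ varies, these problems form the classes
$\MP^\sigma_\star$ and $\MP^\sigma$.
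\end{definition}

A \emph{reduction} is a deterministic polynomial-time algorithm that either outputs one
instance with the same answer as its input, or gives the answer outright. Answering outright
amounts to outputting a fixed instance, so this is the usual many-one notion unless the
problem reduced to accepts every input. Two problems are \emph{$\PP$-time equivalent},
written $\equiv$, if each reduces to the other. Two classes are \emph{$\PP$-time equivalent}
if, from the target of any problem in either class, one can compute in polynomial time the
target of an equivalent problem in the other.

\begin{remark}
A symbol of arity $0$ imposes a condition that does not depend on the mapping, and a
reduction can test it in advance. We therefore assume that all arities are positive.
\end{remark}

\section{Equivalence between $\MP^\sigma_\star$ and $\MP^\sigma$}\label{sec:equiv}

With reductions as in Section~\ref{sec:prelim}, our goal is the following statement.

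\begin{theorem}\label{thm:main}
Let $\sigma$ be a finite signature.
\begin{enumerate}
\item If a $\star$-structure $\bH$ has no unary $\star$, then
$\MP^\sigma(\bH)\equiv\MP^\sigma_\star(\bH)$. In particular, this holds for every $\bH$
when $\sigma$ has no unary symbol.
\item The classes $\MP^\sigma$ and $\MP^\sigma_\star$ are $\PP$-time equivalent.
\end{enumerate}
\end{theorem}

The first part comes from the next lemma, which takes the place of~\cite[Lemma~4.5]{BK}.

\begin{lemma}\label{lem:layers}
Let $\bG$ and $\bH$ be $\star$-structures, where $\bG$ has no unary $\star$. One can
construct, in time polynomial in $|G|$ and $|H|$, a $01$-structure $\bG_{01}$ such that
$\bG_{01}$ has a surjective homomorphism to $\bG$, and $\bG_{01}\to\bH$ implies
$\bG\to\bH$.
\end{lemma}

\begin{proof}
Let $N:=|G||H|+1$. The domain of $\bG_{01}$ is $G\times[N]$. For a $k$-ary $R\in\sigma$ and
$\bg=(g_1,\ldots,g_k)\in G^k$, put
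\[
R^{\bG_{01}}\bigl((g_1,i_1),\ldots,(g_k,i_k)\bigr):=
\begin{cases}
R^\bG(\bg) & \text{if } R^\bG(\bg)\neq\star,\\
1 & \text{if } R^\bG(\bg)=\star \text{ and } i_1=i_2,\\
0 & \text{if } R^\bG(\bg)=\star \text{ and } i_1\neq i_2.
\end{cases}
\]
The last two cases occur only for $k\geq2$. The projection $(g,i)\mapsto g$ is a surjective
homomorphism to $\bG$.

Let $h\colon\bG_{01}\to\bH$. For each pair $(g,x)\in G\times H$, mark the least $i\in[N]$
such that $h(g,i)=x$, if there is one. At most $N-1$ indices are marked, so some $t\in[N]$
is unmarked. We claim that $f(g):=h(g,t)$ defines a homomorphism $\bG\to\bH$. Take $R$ and
$\bg$ as above. The tuple $((g_1,t),\ldots,(g_k,t))$ is sent by $h$ to $f(\bg)$. If
$R^\bG(\bg)\neq\star$, then its label is $R^\bG(\bg)$, so
$R^\bG(\bg)\preceq R^\bH(f(\bg))$. If $R^\bG(\bg)=\star$, then its label is $1$. As $t$ is
unmarked, there is $s<t$ with $h(g_1,s)=h(g_1,t)$. The tuple
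$((g_1,s),(g_2,t),\ldots,(g_k,t))$ has label $0$ and is also sent to $f(\bg)$. Therefore
$R^\bH(f(\bg))=\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
The problem $\MP^\sigma(\bH)$ is a restriction of $\MP^\sigma_\star(\bH)$. Conversely, let
$\bG$ be an input of $\MP^\sigma_\star(\bH)$. If $\bG$ has a unary $\star$, then it does not
map to $\bH$, and we reject. Otherwise we output $\bG_{01}$. By Lemma~\ref{lem:layers} and
since homomorphisms compose, $\bG_{01}\to\bH$ if and only if $\bG\to\bH$.
\end{proof}

If $\sigma$ has no unary symbol, then part~(2) is immediate from part~(1), and the proof of
the theorem ends here.

\section{Unary Relations}\label{sec:unary}

We first explain why the target has to change in general.

\begin{example}\label{ex:unary}
Let $\sigma=\{E,U\}$, with $E$ binary and $U$ unary. On the set
$\{a_0,a_1,b_1,b_2,b_3\}$, define $\bH$ by $U^\bH(a_j)=j$, $U^\bH(b_i)=\star$ and
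$E^\bH(b_i,b_i)=0$, all other pairs having label $\star$. Every $01$-structure $\bG$ maps to
$\bH$: send $g$ to $a_j$, where $j=U^\bG(g)$. On the other hand, a graph whose vertices all
receive the $U$-label $\star$ maps to $\bH$ exactly when it is $3$-colourable. So
$\MP^\sigma(\bH)$ is trivial and $\MP^\sigma_\star(\bH)$ is $\NP$-complete. In particular,
the assumption on $\bG$ cannot be omitted from Lemma~\ref{lem:layers}.
\end{example}

Let $U_1,\ldots,U_u$ be the unary symbols of $\sigma$. For each of the two classes, we show
that targets with no unary $\star$ suffice. For $\MP^\sigma$, it is enough to split the
elements of the target.

\begin{lemma}\label{lem:flat}
From a $\star$-structure $\bH$ one can construct in polynomial time a $\star$-structure
$\bH^\flat$ with no unary $\star$ such that $\MP^\sigma(\bH)=\MP^\sigma(\bH^\flat)$.
\end{lemma}

\begin{proof}
The elements of $\bH^\flat$ are the pairs $(x,\tau)\in H\times\{0,1\}^u$ with
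$\tau_i\preceq U_i^\bH(x)$ for all $i$. The $U_i$-label of $(x,\tau)$ is $\tau_i$, and a
tuple of arity at least $2$ has the label of its projection to $H$. This projection is a
homomorphism $\bH^\flat\to\bH$. Conversely, a homomorphism $h$ from a $01$-structure $\bG$
to $\bH$ lifts to the homomorphism
$g\mapsto\bigl(h(g),(U_1^\bG(g),\ldots,U_u^\bG(g))\bigr)$ from $\bG$ to $\bH^\flat$.
\end{proof}

For $\MP^\sigma_\star$, we store the $U_i$-labels in tuples of higher arity, padded with a
new element $c_i$. Padding of this kind is used in~\cite[Section~5.2]{BK} to merge several
relations into one. We also add an element $z_i$ that can absorb any input in which $c_i$ is
not represented. The removal of absorbed elements below is similar
to~\cite[Observation~10]{BG26}.

\begin{lemma}\label{lem:sharp}
Suppose that $\sigma$ has a symbol $E$ of arity $k\geq2$. From a $\star$-structure $\bH$ one
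can construct in polynomial time a $\star$-structure $\bH^\sharp$ with no unary $\star$ such
that $\MP^\sigma_\star(\bH)\equiv\MP^\sigma_\star(\bH^\sharp)$.
\end{lemma}

\begin{proof}
Add to $H$ new elements $c_i$ and $z_i$, for $i\in[u]$, and write $\bar c_i$ for $k-1$
repetitions of $c_i$. In $\bH^\sharp$, the relation $U_i$ is $1$ on $c_i$ and $0$ on all
other elements. Tuples of arity at least $2$ that lie in $H$ keep their labels. For $x\in H$
and $i\in[u]$, put
\begin{equation}\label{eq:sharp}
E^{\bH^\sharp}(\bar c_i,x):=U_i^\bH(x),\qquad
E^{\bH^\sharp}(x,\bar c_i):=0,\qquad
E^{\bH^\sharp}(z_i,\bar c_i):=1.
\end{equation}
All remaining tuples of arity at least $2$ have label $\star$.

To reduce $\MP^\sigma_\star(\bH)$ to $\MP^\sigma_\star(\bH^\sharp)$, apply the same
construction to the input $\bG$. A homomorphism $\bG\to\bH$ extends to
$\bG^\sharp\to\bH^\sharp$ by fixing the new elements. Conversely, let
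$h\colon\bG^\sharp\to\bH^\sharp$. The unary labels force $h(c_i)=c_i$ and $h(g)\neq c_i$ for
all $g\in G$ and $i\in[u]$. The last two equations of~\eqref{eq:sharp} then give
$h(g)\neq z_i$, so $h(G)\subseteq H$. The first one gives
$U_i^\bG(g)\preceq U_i^\bH(h(g))$. Thus $h$ restricts to a homomorphism $\bG\to\bH$.

For the other reduction, let $\bX$ be an input of $\MP^\sigma_\star(\bH^\sharp)$. Let $C_i$
be the set of its elements with the same unary labels as $c_i$, and let $Y$ be the set of
those whose unary labels are all $0$. Reject if these sets do not cover $X$. Call $y\in Y$
\emph{$i$-free} if $E^\bX(y,\bc)=1$ for all $\bc\in C_i^{k-1}$, and let $G$ be the set of
elements of $Y$ that are $i$-free for no $i$. A homomorphism $\bX\to\bH^\sharp$ sends $C_i$
to $c_i$, and can send only $i$-free elements to $z_i$; hence it sends $G$ into $H$. We may
therefore reject unless
\begin{equation}\label{eq:test}
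E^\bX(y,\bc)=0\quad\text{for all } y\in G,\ i\in[u],\ \bc\in C_i^{k-1}.
\end{equation}
Output the structure $\bG$ on $G$ in which tuples of arity at least $2$ have their labels
from $\bX$, and $U_i^\bG(y)$ is the least upper bound of the labels $E^\bX(\bc,y)$ for
$\bc\in C_i^{k-1}$. This is well defined: $y$ is not $i$-free, so $C_i$ is nonempty.

By the first equation of~\eqref{eq:sharp}, a homomorphism $\bX\to\bH^\sharp$ restricts to a
homomorphism $\bG\to\bH$. Conversely, extend a homomorphism $\bG\to\bH$ by sending $C_i$ to
$c_i$, and each $y\in Y\setminus G$ to some $z_i$ such that $y$ is $i$-free. Unary labels
are preserved, and tuples of arity at least $2$ inside $G$ are respected. Any other tuple is
sent either to a tuple labelled $\star$ or to a tuple of one of the three kinds
in~\eqref{eq:sharp}. These three kinds are respected by the definition of $U_i^\bG$,
by~\eqref{eq:test}, and by $i$-freeness, respectively. So $\bX\to\bH^\sharp$.
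\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
If all symbols are unary, then the elements of an input can be mapped independently. All
problems of both classes are then in $\PP$, and so are equivalent. Otherwise,
Lemmas~\ref{lem:flat} and~\ref{lem:sharp} and part~(1) give, for every $\bH$,
\[
\MP^\sigma(\bH)=\MP^\sigma(\bH^\flat)\equiv\MP^\sigma_\star(\bH^\flat)
\qquad\text{and}\qquad
\MP^\sigma_\star(\bH)\equiv\MP^\sigma_\star(\bH^\sharp)\equiv\MP^\sigma(\bH^\sharp).
\qedhere
\]
\end{proof}

\section{Conclusion}

The equivalence between $\MP^\sigma$ and $\MP^\sigma_\star$ needs neither randomness nor
Hadamard matrices: comparing two indices for equality is enough to simulate a $\star$ of
arity at least $2$. For signatures without unary symbols, Lemma~\ref{lem:layers} has the
same two conclusions as~\cite[Lemma~4.5]{BK}, so it can also be used in place of that lemma
in the study of obstructions in~\cite[Section~6]{BK}. With unary symbols, the two classes
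remain equivalent, although two problems with the same target need not be, unless
$\PP=\NP$. Our results do not decide whether these classes have a dichotomy.

\end{document}
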